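# The price of an unknown metric in weakly convex constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of not knowing the preconditioner in stochastic nonconvex optimization. If the objective is weakly convex in a known metric, the preconditioned subgradient method reaches $\epsilon$-stationarity in that metric with $\mathcal O(\epsilon^{-4})$ queries. We show that when the metric is unknown, the optimal exponent is $5$. One algorithm with mini-batch size $1$ finds a point that is nearly stationary in all admissible metrics simultaneously, using $\mathcal O(\epsilon^{-5}\log d)$ queries over any closed convex set in $\mathbb R^d$. Conversely, every randomized algorithm needs $\epsilon^{-5+o(1)}$ queries, even for smooth unconstrained problems and diagonal metrics with two known eigenvalues. Thus no adaptive method matches the best diagonal preconditioner up to logarithmic factors, although this is possible for convex problems.

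## 1 Introduction

Adaptive methods such as AdaGrad [10], Adam [13] and AMSGrad [18] are meant to spare the user from choosing one step size per coordinate. In convex optimization this goal has a precise form: AdaGrad competes with the regret bound of the best diagonal preconditioner chosen in hindsight [10].

Alacaoglu, Malitsky and Cevher [1] extended the analysis of AMSGrad to problems of the form
$$
\min_{x\in\mathcal X} f(x),\tag{1}
$$
where $f\colon\mathbb R^d\to\mathbb R$ is weakly convex, $\mathcal X$ is closed and convex, and only stochastic subgradients are available. They recover the $\tilde{\mathcal O}(\epsilon^{-4})$ complexity of the stochastic subgradient method [9]. However, they measure stationarity in the metric that the algorithm happens to generate. Transferring weak convexity to that metric costs powers of $1/\delta$, where $\delta$ is the lower bound on the second moment estimate. As a result, the guarantee does not improve when some metric fits $f$ much better than the Euclidean one.

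We ask whether any algorithm can exploit such a metric without being given it.

**Contributions.** Let $\Delta$ bound the initial gap. Suppose that $f$ is $1$-weakly convex in a metric $H$, and that the $\ell_\infty$ bound on the stochastic subgradients implies a bound $\Gamma$ in the dual norm of $H$. If $H$ is known, $\mathcal O(\Delta\Gamma^2\epsilon^{-4})$ queries suffice [9]. For unknown $H$ we prove the following.

- $\mathcal O(\Delta\Gamma^3\epsilon^{-5}\log d)$ queries suffice. The same output works for all such $H$, diagonal or not, whatever their condition numbers (Theorem 1).
- $(\Delta\Gamma^3\epsilon^{-5})^{1-o(1)}$ queries are necessary for every algorithm, in polynomial dimension (Theorem 2). This is our main result. It identifies the price of an unknown metric as the factor $\Gamma/\epsilon$.
- If the subgradients are bounded only in the unknown dual norm, the price becomes stretched exponential (Theorem 3).

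Table 1 summarizes the comparison.

| | $f$ | $\mathcal X$ | $H$ known | queries | dependence on $d$, $\kappa$ |
|---|---|---|---|---|---|
| [9], run in the metric $H$ | weakly convex | closed convex | yes | $\epsilon^{-4}$ | none |
| [1] | weakly convex | closed convex | no | $\tilde{\mathcal O}(\epsilon^{-4})$ | polynomial$^*$ |
| Theorem 1 | weakly convex | closed convex | no | $\epsilon^{-5}$ | $\log d$ |
| Theorem 2 (lower bound) | smooth | $\mathbb R^d$ | no | $\epsilon^{-5+o(1)}$ | $d,\kappa\le\epsilon^{-\mathcal O(1)}$ |

*Table 1: Complexity of $\epsilon$-stationarity in a metric $H$ with condition number $\kappa$. $^*$After converting the guarantee to the metric $H$. The bound is also polynomial in $1/\delta$.*

### 1.1 Related work

Davis and Drusvyatskiy [9] used the Moreau envelope to prove the $\epsilon^{-4}$ bound for weakly convex problems. In a known Euclidean metric this exponent is optimal, by Arjevani et al. [2] for smooth stochastic problems and by Li and Pan [15] for nonsmooth problems. Those lower bounds fix the geometry in advance, so they do not measure the cost of finding it.

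The cost of unknown scalar parameters is studied in [3, 7]. For smooth nonconvex problems, a search over scalar step sizes loses only logarithmic factors [3]. A diagonal metric has $d$ parameters, which makes such a search exponentially large. Kunstner et al. [14] compete with the best diagonal preconditioner on smooth strongly convex problems, up to a factor of order $\sqrt d$. Gao et al. [11] learn preconditioners by online convex optimization. Coordinate-wise analyses of nonconvex AdaGrad [12] adapt to the noise, but they depend on the sum of the coordinate smoothness constants, which can be arbitrarily large in our setting.

Our algorithm is the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [8], with constraints and an $\ell_1$ geometry. That conversion was designed for the stationarity notion of [20]; see [16] for a recent guarantee for Adam in the nonsmooth setting. The new point in our upper bound is that an $\ell_1$ certificate controls the Moreau envelope in every metric at once.

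Our lower bound uses zero-chains and random embeddings from Carmon et al. [6], and rarely informative gradients from [2]. We add two ingredients: a long chain with nearly constant derivative bounds, and a way to hide coordinates of low curvature among coordinates of high curvature.

### 1.2 Notation

For $H\succ0$, let $\|x\|_H^2=\langle x,Hx\rangle$. We write $\partial f$ for the regular subdifferential, $I_{\mathcal X}$ for the indicator function of $\mathcal X$, and $P^H_{\mathcal X}$ for the projection in $\|\cdot\|_H$. For a smooth function $p$, $\|D^jp(z)\|_1$ is the sum of the absolute values of all entries of its $j$th derivative tensor. The letters $c,C$ denote positive absolute constants whose values may change. We assume $d\ge3$ and set $c_d=e^2\ln d$.

> **Assumption 1.**
> - $f\colon\mathbb R^d\to\mathbb R$ is weakly convex, with an unknown constant.
> - $\mathcal X$ is closed and convex, and a point $y_1\in\mathcal X$ with $f(y_1)-\inf_{\mathcal X}f\le\Delta$ is given.
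> - At any $x\in\mathbb R^d$, the oracle uses fresh randomness to return $g$ with $\mathbb Eg\in\partial f(x)$ and $\mathbb E\|g\|_\infty^2\le G^2$.

The last condition is the second moment version of the bound $\|g\|_\infty\le G$ in [1]. Since $f$ is locally Lipschitz and differentiable almost everywhere, it implies that $f$ is $G$-Lipschitz in $\|\cdot\|_1$.

We call $H\succ0$ *admissible* if $f+\frac12\|\cdot\|_H^2$ is convex. In that case
$$
f(x+v)\ge f(x)+\langle q,v\rangle-\tfrac12\|v\|_H^2\qquad\text{for all }x,v\text{ and }q\in\partial f(x).\tag{2}
$$
We also define
$$
G_H=\max_{\|g\|_\infty\le G}\|g\|_{H^{-1}},
$$
so that $\mathbb E\|g\|^2_{H^{-1}}\le G_H^2$. For diagonal $H$, we have $G_H^2=G^2\operatorname{tr}H^{-1}$.

**Remark 1.** The weak convexity constant is absorbed into $H$. If $f$ is $\rho$-weakly convex, then $\rho\,\mathrm{Id}$ is admissible, with $G_H^2=dG^2/\rho$. This metric assigns the worst curvature to every direction. Other admissible metrics can be far smaller in some directions, and stationarity in them is a stronger requirement.

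## 2 Algorithm and preliminaries

Let $\varphi=f+I_{\mathcal X}$. For admissible $H$, define the Moreau envelope and the proximal point by
$$
\varphi^H(x)=\min_y\{\varphi(y)+\|y-x\|_H^2\},\qquad \hat x^H=\operatorname*{argmin}_y\{\varphi(y)+\|y-x\|_H^2\}.
$$
The function being minimized is $1$-strongly convex in $\|\cdot\|_H$. Hence
$$
f(x)-f(\hat x^H)\ge\tfrac32\|x-\hat x^H\|_H^2\qquad(x\in\mathcal X).\tag{3}
$$

**Near stationarity.** Following [1, 9], we use the measure
$$
\mathcal S_H(x)=\|\nabla\varphi^H(x)\|_{H^{-1}}=2\|x-\hat x^H\|_H .
$$
If $\mathcal S_H(x)\le\epsilon$, then $x$ lies within $H$-distance $\epsilon/2$ of a point where $\varphi$ has a subgradient of dual norm at most $\epsilon$.

Suppose that $\mathcal X=\mathbb R^d$ and $-H\preceq\nabla^2f\preceq H$. Then $\nabla f(\hat x^H)=2H(x-\hat x^H)$ and $\|\nabla f(x)-\nabla f(\hat x^H)\|_{H^{-1}}\le\|x-\hat x^H\|_H$. The measure is therefore equivalent to the gradient norm:
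$$
\tfrac12\mathcal S_H(x)\le\|\nabla f(x)\|_{H^{-1}}\le\tfrac32\mathcal S_H(x).\tag{4}
$$

**Known metric.** Suppose $H$ is admissible and $\mathbb E\|g\|^2_{H^{-1}}\le\Gamma^2$. With a tuned step size, a random iterate of $x_{t+1}=P^H_{\mathcal X}(x_t-\eta H^{-1}g_t)$ satisfies $\mathbb E\,\mathcal S_H\le\epsilon$ after
$$
T_{\rm known}=\lceil16\Delta\Gamma^2\epsilon^{-4}\rceil\tag{5}
$$
queries. This is the result of [9] after a change of variables. We recall its proof in Appendix B.

**Unknown metric.** Set $\nu=1+1/\ln d$ and $\psi(u)=\frac{c_d}2\|u\|_\nu^2$.

> **Algorithm 1** (online-to-nonconvex conversion [8] in the $\ell_1$ geometry)
>
> **Input:** $y_1\in\mathcal X$, radius $r>0$, integers $m,N$, and $\eta=\frac rG\sqrt{c_d/m}$.
>
> **for** $k=1,\dots,N$:
> - Set $D_k=\{u: y_k+u\in\mathcal X,\ \|u\|_1\le r\}$.
> - **for** $t=1,\dots,m$:
>   - $u_t=\operatorname{argmin}_{u\in D_k}\{\eta\langle g_1+\dots+g_{t-1},u\rangle+\psi(u)\}$
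>   - $x_t=y_k+\frac1m(u_1+\dots+u_{t-1}+s_tu_t)$, with $s_t$ uniform on $[0,1]$
>   - Query $g_t$ at $x_t$.
> - $y_{k+1}=y_k+\frac1m(u_1+\dots+u_m)$
>
> **Output:** $y_{k^*}$, with $k^*$ uniform on $\{1,\dots,N\}$.

In epoch $k$, each $x_t-y_k$ is a convex combination of $0,u_1,\dots,u_t\in D_k$. All queries are therefore feasible and within $\ell_1$-distance $r$ of $y_k$. Let $q_t\in\partial f(x_t)$ be the conditional mean of $g_t$, and define the residual
$$
\gamma_k=\frac1r\max_{u\in D_k}\langle-\bar q,u\rangle\in[0,G],\qquad\text{where }\bar q=\frac1m\sum_{t=1}^mq_t .
$$

## 3 Complexity analysis

### 3.1 Preliminary results

All proofs are in Appendix A. The first lemma shows that the residual, whose definition involves no metric, certifies stationarity in all metrics.

**Lemma 1.** *Let Assumption 1 hold. For every $k$ and every admissible $H$,*
$$
\mathcal S_H(y_k)\le2\sqrt{3Gr}+2G_H\gamma_k/G .
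$$

The residual is controlled by the argument of [8].

**Lemma 2.** *Let Assumption 1 hold. Then $\mathbb E\gamma_{k^*}\le\frac{\Delta}{rN}+3G\sqrt{c_d/m}$.*

For the lower bound, we need a function that reveals its coordinates one at a time. In the chain of [6], all links can be active together, so the gradient bound grows polynomially with the length. This is too large for our purposes. The next lemma replaces it with a hierarchical chain whose derivative bounds depend only on the branching factor.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that the following holds. Let $B\ge2$ and $1\le\ell\le B$ be integers, and put*
$$
K=B^\ell,\qquad R=3(9B)^\ell,\qquad A=C_0B^2 .
$$
*There is a smooth $p\colon\mathbb R^K\to\mathbb R$ such that, for all $z$:*

*(a) $|p(z)|\le R$, and $\partial_kp(z)=0$ whenever $|z_k|\ge R$;*

*(b) $\|D^jp(z)\|_1\le A^j$ for $j=1,2,3$;*

*(c) all entries of $\nabla p(z)$ are nonnegative, and if $|z_K|<2$, one of them is at least $1/2$;*

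*(d) if $|z_j|<1$ for all $j\ge k$, then $p(z)=p(z_1,\dots,z_k,0,\dots,0)$.*

From this chain we build the hard instances. Below, an *algorithm* is any randomized procedure that makes adaptive oracle queries in $\mathbb R^d$ and returns a point $x_{\rm out}$.

**Lemma 4.** *Let $K,R,A$ be as in Lemma 3, let $\Lambda\ge1$, and let $\theta\in[\Lambda^{-2},1]$. There is a finite family of smooth instances satisfying Assumption 1 with $\mathcal X=\mathbb R^d$, $y_1=0$, $\Delta=2R+A\Lambda$ and a common $G$. Each instance has a diagonal metric $H$, and the following hold.*

*(a) $-H\preceq\nabla^2f\preceq H$. The metric has two distinct eigenvalues, which are common to the family. Its condition number and $d$ are at most $(K\Lambda)^C$.*

*(b) $G_H^2\le11A^3\Lambda^3$. If $\theta=1$, then also $\mathbb E\|g\|_{H^{-1}}^2\le11A\Lambda$ at every point.*

*(c) For every algorithm making at most $K/(8\theta)$ queries, some instance satisfies*
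$$
\mathbb P\Big(\mathcal S_H(x_{\rm out})\ge\frac{\sqrt\Lambda}{42A^{3/2}}\Big)\ge\frac34 .
$$

### 3.2 Main results

**Theorem 1.** *Let Assumption 1 hold and let $0<\epsilon\le\min\{\Gamma,\sqrt\Delta\}$. Run Algorithm 1 with*
$$
r=\frac{\epsilon^2}{48G},\qquad m=\Big\lceil\frac{576\,c_d\Gamma^2}{\epsilon^2}\Big\rceil,\qquad N=\Big\lceil\frac{384\,\Delta\Gamma}{\epsilon^3}\Big\rceil .
$$
*Then it makes $\mathcal O(\Delta\Gamma^3\epsilon^{-5}\log d)$ queries, and*
$$
\mathbb E\,\sup\{\mathcal S_H(y_{k^*}) : H\text{ admissible},\ G_H\le\Gamma\}\le\epsilon .
$$

The next theorem shows that this is essentially optimal, even if only one metric has to be served.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $\Delta,G,\Gamma,\epsilon>0$, and put*
$$
M=\Delta\Gamma^3\epsilon^{-5},\qquad\lambda=\exp\big(\sqrt{\ln M}\big).
$$
*Assume $M\ge3$ and $\min\{\Gamma/\epsilon,\Delta/\epsilon^2\}\ge\lambda^C$. Then there is a dimension $d\le M^C$ such that every algorithm making at most $M/\lambda^C$ queries has*
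$$
\mathbb E\,\mathcal S_H(x_{\rm out})>\epsilon
$$
*on some instance with these properties:*

- *Assumption 1 holds with $\mathcal X=\mathbb R^d$.*
- *$f$ is smooth, $-H\preceq\nabla^2f\preceq H$, and $G_H\le\Gamma$.*
- *$H$ is diagonal with condition number at most $M^C$. It has two distinct eigenvalues, which the algorithm may know.*

For fixed $\Delta,G,\Gamma$, the hypotheses hold for all small $\epsilon$, and $M/\lambda^C=\epsilon^{-5+o(1)}$.

*Proof sketch.* Theorem 1 follows by combining Lemmas 1 and 2.

For Theorem 2, take $\Delta=G=\Gamma=1$. A chain with slope $\epsilon$ and links of $\ell_1$-length $\epsilon^2$ has $\epsilon^{-3}$ links. Noise makes each link cost $\epsilon^{-2}$ queries, for a total of $\epsilon^{-5}$. However, its curvature is $1/\epsilon$, and in the corresponding metric a slope of $\epsilon$ already counts as stationary.

We therefore modify the function on a small random set $I$ of coordinates. The chain is evaluated at a sum $z+z'$, where $z'$ is the contribution of $I$ and $z$ is that of the other coordinates. We make the replacement
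$$
p(z+z')\quad\longrightarrow\quad p(z)+\langle z',\nabla p(z)\rangle .
$$
The new expression is affine in $z'$. So the coordinates in $I$ admit a small metric, in which their partial derivatives are far from negligible. An algorithm that knows $I$ takes long steps in these coordinates and finishes within the bound (5).

At a point chosen independently of $I$, the two expressions have almost the same gradient. An algorithm that does not know $I$ thus learns nothing about it. To make the partial derivatives on $I$ small, it must make them small on average over all coordinates. This forces it to traverse the entire chain. $\square$

### 3.3 Discussion

**Comparison with the convex case.** Let $f$ be convex with $\|y_1-x^\star\|_H\le D$ and $G_H\le\Gamma$. The subgradient method in the metric $H$ has error $\mathcal O(D\Gamma/\sqrt T)$. Since $\|y_1-x^\star\|_1\le D\Gamma/G$, mirror descent with $\psi$ attains the same bound up to a factor $\mathcal O(\sqrt{\log d})$, without knowing $H$ [17]. Theorem 2 shows that this has no counterpart for stationarity in nonconvex problems.

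**Dependence on $d$ and the condition number.** Complexity $\epsilon^{-4}$ remains possible if polynomial factors in these quantities are allowed, as in [1]. By Theorem 2, no change to the algorithm or its analysis makes both dependences logarithmic while keeping the exponent $4$. By Theorem 1, both can be made logarithmic or better at the exponent $5$.

**Scope of the lower bound.** The two bounds differ by a factor $\exp(\mathcal O(\sqrt{\log M}))$. The hard oracle returns only stochastic gradients. It satisfies the second moment condition of Assumption 1, but its answers are not almost surely bounded by $G$. Theorem 1 also covers almost surely bounded subgradients, and we leave open whether the exponent $5$ is necessary under that stronger assumption.

## 4 Applications and extensions

### 4.1 Applications

**Adaptive methods.** Theorem 2 applies to AdaGrad, Adam, AMSGrad, their full-matrix variants, and methods that learn step sizes from stochastic gradients.

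**Corollary 1.** *Let $\alpha>1/5$. No algorithm guarantees*
$$
\mathbb E\|\nabla f(x_{\rm out})\|_{H^{-1}}\le T^{-\alpha}\operatorname{polylog}(d,\kappa,T)
$$
*after $T$ queries on all unconstrained instances with $\Delta=G=1$ and a diagonal $H$ of condition number $\kappa$ satisfying $G_H\le1$ and $-H\preceq\nabla^2f\preceq H$. The exponent $1/5$ is attainable, and $1/4$ is attainable if $H$ is known.*

This follows from (4), (5) and the two theorems, since $d$ and $\kappa$ in Theorem 2 are polynomial in $1/\epsilon$.

**Coordinates with different scales.** Suppose $\mathbb E\max_i(g_i/G_i)^2\le1$ for known $G_1,\dots,G_d$. The measure $\mathcal S_H$ is invariant under linear changes of variables. After rescaling the coordinates, both theorems hold with $G_H^2=\sum_iG_i^2/H_{ii}$ for diagonal $H$.

### 4.2 An extension: Subgradients bounded only in the unknown metric

The bound (5) needs only $\mathbb E\|g\|^2_{H^{-1}}\le\Gamma^2$, whereas Theorem 1 uses a bound in a known norm. This difference cannot be removed.

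**Theorem 3.** *For every sufficiently large $T_0$, there are $\Delta,\Gamma,\epsilon$ with $T_{\rm known}\le T_0$ and a family of smooth unconstrained instances with the following properties. Each has initial gap at most $\Delta$ and a diagonal $H$ such that $-H\preceq\nabla^2f\preceq H$ and $\mathbb E\|g\|_{H^{-1}}^2\le\Gamma^2$ everywhere. Every algorithm making at most $\exp(cT_0^{1/16})$ queries has $\mathbb E\,\mathcal S_H(x_{\rm out})>\epsilon$ on one of them.*

Appendix B gives a complementary obstruction: the regret inequality behind (5) cannot hold in two metrics at once, even in the plane.

## A Proofs

### Proof of Lemma 1

Write $y=y_k$ and $v=\hat y^H-y$. The points $x_t$ may be very far from $y$ in the metric $H$, so we apply (2) to the pair $x_t,\,x_t+v$. Using $\|x_t-y\|_1\le r$ and the Lipschitz bound twice, we get
$$
f(y+v)\ge f(x_t+v)-Gr\ge f(y)+\langle q_t,v\rangle-\tfrac12\|v\|_H^2-2Gr .
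$$
Averaging over $t$ and applying (3) gives
$$
\|v\|_H^2\le\langle-\bar q,v\rangle+2Gr .
$$
By convexity of $\mathcal X$, the vector $rv/\max\{r,\|v\|_1\}$ belongs to $D_k$. Hence
$$
\langle-\bar q,v\rangle\le\gamma_k\max\{r,\|v\|_1\}\le Gr+\gamma_k\|v\|_1 .
$$
Moreover, $G\|v\|_1=\max_{\|g\|_\infty\le G}\langle g,v\rangle\le G_H\|v\|_H$. Therefore
$$
\|v\|_H^2\le3Gr+(G_H\gamma_k/G)\|v\|_H,
$$
which implies $\|v\|_H\le\sqrt{3Gr}+G_H\gamma_k/G$. $\square$

### Proof of Lemma 2

We use two standard facts.

First, $\frac12\|\cdot\|_\nu^2$ is $(\nu-1)$-strongly convex in $\|\cdot\|_\nu$, and $\frac12\|\cdot\|^2_{\nu'}$ is $(\nu'-1)$-smooth in $\|\cdot\|_{\nu'}$, where $\nu'=1+\ln d$ is the conjugate exponent [4]. We have $\|u\|_\nu\le\|u\|_1\le e\|u\|_\nu$ and $\|u\|_\infty\le\|u\|_{\nu'}\le e\|u\|_\infty$. So $\psi$ is $1$-strongly convex in $\|\cdot\|_1$, and martingale differences $\xi_t$ satisfy
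$$
\mathbb E\Big\|\sum_t\xi_t\Big\|_\infty^2\le c_d\sum_t\mathbb E\|\xi_t\|_\infty^2 .\tag{6}
$$

Second, follow-the-regularized-leader with a nonnegative regularizer that is $1$-strongly convex in $\|\cdot\|_1$ satisfies [19]
$$
\sum_{t=1}^m\langle g_t,u_t-u\rangle\le\frac{\psi(u)}\eta+\frac\eta2\sum_{t=1}^m\|g_t\|_\infty^2\qquad\text{for all }u\in D_k .\tag{7}
$$

The restriction of $f$ to a segment with direction $u_t$ is Lipschitz. Wherever it is differentiable, its derivative equals $\langle q,u_t\rangle$ for every subgradient $q$ of $f$ at that point. Integrating over $s_t$ and summing over $t$ gives
$$
\mathbb E[f(y_{k+1})-f(y_k)]=\frac1m\,\mathbb E\sum_{t=1}^m\langle g_t,u_t\rangle .
$$
Let $\bar g=\frac1m\sum_tg_t$. By (7), the bound $\psi\le c_dr^2/2$ on $D_k$, and the choice of $\eta$, the right-hand side is at most
$$
\mathbb E\min_{u\in D_k}\langle\bar g,u\rangle+rG\sqrt{c_d/m}.
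$$
By (6), $\mathbb E\|\bar g-\bar q\|_\infty\le2G\sqrt{c_d/m}$. Consequently
$$
\mathbb E[f(y_{k+1})-f(y_k)]\le-r\,\mathbb E\gamma_k+3rG\sqrt{c_d/m}.
$$
Summing over $k$ and dividing by $rN$ proves the claim. $\square$

### Proof of Lemma 3

We use induction on $\ell$, starting at $\ell=0$, where $K=1$ and $R=3$. There, let $p$ be smooth and odd, with $0\le p'\le1$, $p'=1$ on $[-2,2]$, and $p'=0$ outside $(-3,3)$. Properties (a), (c) and (d) hold, and (b) holds with an absolute constant in place of $A$.

Let $\tilde p$ be the function at the previous level, with parameters $\tilde K,\tilde R$ and derivative bounds $\tilde A^j$. Split $z$ into $B$ consecutive blocks $v^1,\dots,v^B\in\mathbb R^{\tilde K}$, and let $s_b$ be the last coordinate of $v^b$. We use two auxiliary functions.

- Fix a smooth even $\chi\colon\mathbb R\to[0,1]$ with $\chi=0$ on $[-2,2]$, $\chi=1$ outside $(-8,8)$, and $|\chi'|\le1/4$.
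- Let $\sigma$ be smooth and odd with $0\le\sigma'\le1$. We require $\sigma'(s)=1$ for $2\le|s|\le8\tilde R$, and $\sigma'(s)=0$ for $|s|\le1$ and for $|s|\ge8\tilde R+1$. Its second and third derivatives can be bounded by an absolute constant.

Define
$$
\chi_b=\chi(s_b/\tilde R),\qquad\omega_b=\chi_1\cdots\chi_{b-1}(1-\chi_b),\qquad p(z)=\sum_{b=1}^B\big[\omega_b\,\tilde p(v^b)+\sigma(s_b)\big].
$$
On $[0,1]^B$, the vector $\omega$ is affine in each $\chi_b$, is nonnegative, and has $\|\omega\|_1\le1$. Each of its partial derivatives of order $i$ in the variables $\chi_b$ therefore has $\ell_1$-norm at most $2^i$.

(a) We have $|p|\le\tilde R+8B\tilde R\le9B\tilde R=R$. If $|z_k|\ge R$, then the derivatives of $\tilde p$, $\chi_b$ and $\sigma$ with respect to $z_k$ all vanish.

(b) There is an absolute $C_1\ge1$ such that each partial derivative of $\omega$ of order $1\le i\le3$ in the variables $s_b$ has $\ell_1$-norm at most $(C_1/\tilde R)^i$. We may assume that $C_1$ also bounds the first three derivatives of $\sigma$. There are $B^i$ partial derivatives of order $i$, and $|\tilde p|\le\tilde R$. The product rule gives
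$$
\|D^jp\|_1\le\sum_{i=0}^j\binom ji(C_1B)^i\tilde A^{j-i}+C_1B\le(\tilde A+2C_1B)^j .
$$
After $\ell\le B$ levels, the constant is at most $C_0B^2$.

(c) Differentiating the weights $\omega_b$ with respect to $s_j$ contributes at most $2\tilde R/(4\tilde R)=1/2$ in absolute value. This contribution vanishes unless $2\tilde R\le|s_j|\le8\tilde R$, and in that range $\sigma'(s_j)=1$. All other contributions to $\nabla p$ are nonnegative. Thus $\nabla p\ge0$, and $\partial p/\partial s_j\ge1/2$ whenever $2\le|s_j|\le8\tilde R$.

Suppose now that no $|s_j|$ lies in $[2,8\tilde R]$ and that $|s_B|=|z_K|<2$. Let $b$ be the first index with $|s_b|<2$. Then $\omega_b=1$, and the induction hypothesis for $\tilde p(v^b)$ provides an entry of size at least $1/2$.

(d) Let coordinate $k$ lie in block $b$. Then $|s_j|<1$ for $j\ge b$, so $\chi_j=\sigma(s_j)=0$ for these $j$. All later blocks have weight zero, and the remaining weights depend only on $s_1,\dots,s_{b-1}$. The claim follows from (d) for $\tilde p(v^b)$. $\square$

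### Proof of Lemma 4

**• Construction.** Let $Q=\lceil K\Lambda\rceil^{C_2}$, where $C_2$ is a sufficiently large absolute integer, and set
$$
n=Q^2,\qquad d=Q^3,\qquad a=\Lambda/n\le1 .
$$
We have $K\ge2$, $A\le C_0K^2$ and $R\le3K^5$. So any fixed polynomial in $K,\Lambda,A,R$, divided by $Q$, can be made smaller than any given absolute constant by increasing $C_2$. We call such quantities *negligible*.

An instance is indexed by vectors $u_1,\dots,u_d\in\{\pm1\}^K$ and a set $I\subset\{1,\dots,d\}$ of size $n$. For $x\in\mathbb R^d$, put $t_i=\tanh x_i$ and
$$
z=a\sum_{i\notin I}t_iu_i,\qquad z'=a\sum_{i\in I}t_iu_i,\qquad\bar z=z+z' .
$$
Note that $\|z'\|_\infty\le\Lambda$. Define the objective $f$ and a reference function $f_0$ by
$$
f(x)=-p(z)-\langle z',\nabla p(z)\rangle+a\sum_{i=1}^d\ln\cosh x_i,\qquad f_0(x)=-p(\bar z)+a\sum_{i=1}^d\ln\cosh x_i .
$$
The function $f_0$ does not depend on $I$. By Lemma 3, $f(0)-\inf f\le2R+A\Lambda$.

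Differentiation gives $\nabla f_0=aw$ and $\nabla f=a(w+e)$, where
$$
w_i=t_i-(1-t_i^2)V_i,\qquad V_i=\langle u_i,\nabla p(\bar z)\rangle,
$$
$$
e_i=-(1-t_i^2)\big\langle u_i,\ \nabla p(z)-\nabla p(\bar z)+\mathbb 1_{\{i\notin I\}}\nabla^2p(z)z'\big\rangle .\tag{8}
$$
By Lemma 3(b),
$$
|V_i|\le A,\qquad\|w\|_\infty\le2A,\qquad\|e\|_\infty\le2A^2\Lambda,\qquad|e_i|\le2A\ \text{ for }i\in I.\tag{9}
$$

**• The metric.** The vector $z$ does not depend on the coordinates in $I$. Hence the $I\times I$ block of $\nabla^2f$ is diagonal, with entries
$$
a(1-t_i^2)\big(1+2t_i\langle u_i,\nabla p(z)\rangle\big).
$$
These are at most $2aA$ in absolute value. Every entry of the full Hessian is at most
$$
a(1+A+\Lambda A^2)+a^2(A^2+\Lambda A^3)\le5a\Lambda A^3
$$
in absolute value, so its operator norm is at most $L=5ad\Lambda A^3$. By Young's inequality,
$$
|\langle v,\nabla^2f\,v\rangle|\le3aA\|v_I\|_2^2+\Big(L+\frac{L^2}{aA}\Big)\|v_{I^c}\|_2^2 .
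$$
Set
$$
H_{ii}=h:=3aA\quad(i\in I),\qquad H_{ii}=h':=10d^2\Lambda^2A^4h\quad(i\notin I).
$$
Since $h'\ge L+L^2/(aA)$, we have $-H\preceq\nabla^2f\preceq H$. This proves (a).

**• The oracle.** Let $\pi(x)=\min\{1,\|e(x)\|_\infty\}$. At $x$, draw independent Bernoulli variables $\beta,\beta'$ with means $\theta$ and $\pi(x)$, and return
$$
g=\frac\beta\theta\,aw(x)+\frac{\beta'}{\pi(x)}\,ae(x).
$$
The second term is taken to be zero if $e(x)=0$. Then $\mathbb Eg=\nabla f(x)$. By (9) and $\theta\ge\Lambda^{-2}$,
$$
(\mathbb E\|g\|_\infty^2)^{1/2}\le2aA\theta^{-1/2}+a\max\{1,\|e\|_\infty\}\le4aA^2\Lambda=:G .
$$
Since $\operatorname{tr}H^{-1}\le2n/h$, we obtain $G_H^2\le\frac{32}3A^3\Lambda^3$.

If $\theta=1$ and $i\in I$, then (9) gives $e_i^2/\pi\le4A^2$, and so $\mathbb Eg_i^2\le16a^2A^2$. In this case
$$
\mathbb E\|g\|^2_{H^{-1}}\le\frac{16na^2A^2}h+\frac{dG^2}{h'}\le\frac{32}3A\Lambda .
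$$
This proves (b).

For (c), draw all signs $u_{i,k}$ and the set $I$ independently and uniformly. Fix an algorithm with $T\le K/(8\theta)\le K\Lambda^2/8$ queries. Its *reference run* is the run in which the answers are $a\beta w(x)/\theta$. The reference run and the signs are jointly independent of $I$.

**• The set $I$ remains hidden.** Fix $x$ and the signs, and let $J=\{k:|\bar z_k|\le R+\Lambda\}$. This set does not depend on $I$.

For $k\notin J$, the $k$th coordinate exceeds $R$ in absolute value along the whole segment from $z$ to $\bar z$. By Lemma 3(a), the $k$th column of $\nabla^2p$ vanishes on this segment. So (8) gives
$$
\|e(x)\|_\infty\le2A^2\sum_{k\in J}|z'_k| .
$$
Over the random choice of $I$, the variable $z_k'$ has mean $\bar z_k/Q$ and variance at most $na^2=\Lambda^2/Q^2$. Therefore
$$
\mathbb E_I\|e(x)\|_\infty\le\zeta:=2A^2K(R+2\Lambda)/Q .\tag{10}
$$

Couple the true run and the reference run by using the same seed and the same coins $\beta$. Generate each $\beta'$ by comparing $\pi(x)$ with a fresh uniform variable. The two runs agree unless $\beta'=1$ at some query of the reference run. By (10), this has probability at most $T\zeta$, which is negligible.

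From now on, $x$ denotes the output of the reference run.

**• The chain is not completed.** Call a query *informative* if $\beta=1$. All other queries of the reference run return zero. By Markov's inequality, with probability at least $7/8$ there are at most $K-1$ informative queries. Condition on such a sequence of coins and on the seed.

Consider a truncated run, in which the $j$th informative answer is computed with $p(\bar z_1,\dots,\bar z_j,0,\dots,0)$ in place of $p(\bar z)$. In this run, the $j$th informative query point is independent of the signs $u_{i,k}$ with $k\ge j$. Likewise, the output is independent of the signs $u_{i,K}$.

At a point independent of $(u_{i,k})_{i\le d}$, the variable $\bar z_k$ has mean zero and variance at most $a^2d=\Lambda^2/Q$. By Chebyshev's inequality and a union bound, the following hold outside an event of negligible probability $K^2\Lambda^2/Q$:

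- for each $j$, the $j$th informative query has $|\bar z_k|<1$ for all $k\ge j$;
- the output has $|\bar z_K|<1$.

The identity in Lemma 3(d) holds on an open set, so it also identifies gradients. By induction on $j$, the truncated run then coincides with the reference run. We conclude that $|\bar z_K(x)|<1$ with probability at least $7/8$ minus a negligible amount.

**• The average partial derivative is large.** We first show that for $|t|\le1$, $|V|\le A$ and $w=t-(1-t^2)V$,
$$
V^2\le5A^2w^2+4A\,tV.\tag{11}
$$
There are three cases.

- If $tV\le0$, then $|w|=|t|+(1-t^2)|V|$. So $|t|\le|w|$ and $|V|\le A|w|$, which give (11).
- If $tV>0$ and $|t|\ge|V|/(4A)$, then $V^2\le4AtV$.
- If $tV>0$ and $|t|<|V|/(4A)\le1/4$, then $|w|\ge\frac{15}{16}|V|-\frac14|V|\ge\frac12|V|$.

We now average (11) over the coordinates. By Lemma 3(a) and (b),
$$
\frac{4A}d\sum_it_iV_i=\frac{4A\langle\bar z,\nabla p(\bar z)\rangle}{ad}\le\frac{4A^2R}{\Lambda Q}\le\frac1{16}.
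$$
By Chebyshev's inequality, outside an event of negligible probability $256K^2A^4/d$,
$$
\Big|\frac1d\sum_iu_{i,k}u_{i,l}\Big|\le\frac1{16A^2}\qquad\text{for all }k\ne l .
$$
When this holds and $|\bar z_K|<1$, Lemma 3(b) and (c) give
$$
\frac1d\sum_iV_i^2\ge\|\nabla p(\bar z)\|_2^2-\frac{\|\nabla p(\bar z)\|_1^2}{16A^2}\ge\frac3{16}.
$$
Substituting both estimates into (11), we get
$$
\frac1d\sum_{i=1}^dw_i(x)^2\ge\frac1{40A^2}.\tag{12}
$$

**• Combining the estimates.** The vector $w(x)$ is independent of $I$, and $w_i^2\le4A^2$. Given $w(x)$, the average of $w_i^2$ over $I$ has mean equal to the left side of (12) and variance at most $16A^4/n$. By Chebyshev's inequality, outside a further event of negligible probability,
$$
\frac1n\sum_{i\in I}w_i^2\ge\frac1{64A^2}.
$$
By (10) and Markov's inequality, $\|e(x)\|_\infty\le1/(16A)$ outside an event of negligible probability $16A\zeta$.

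For $C_2$ large enough, all the good events hold together with probability at least $3/4$. On their intersection, $x_{\rm out}=x$ and
$$
\|\nabla f(x)\|_{H^{-1}}^2\ge\frac{a^2}h\sum_{i\in I}(w_i+e_i)^2\ge\frac\Lambda{3A}\Big(\frac1{8A}-\frac1{16A}\Big)^2 .
$$
By (4),
$$
\mathcal S_H(x_{\rm out})\ge\frac{\sqrt\Lambda}{24\sqrt3\,A^{3/2}}\ge\frac{\sqrt\Lambda}{42A^{3/2}}.
$$
The probability is an average over instances, so some instance attains it. This proves (c). $\square$

### Proof of Theorem 1

The choice of $r$ gives $2\sqrt{3Gr}=\epsilon/2$. By Lemma 1, the supremum in the theorem is at most $\epsilon/2+2\Gamma\gamma_{k^*}/G$. By Lemma 2,
$$
\frac{\mathbb E\gamma_{k^*}}G\le\frac{48\Delta}{\epsilon^2N}+3\sqrt{\frac{c_d}m}\le\frac\epsilon{8\Gamma}+\frac\epsilon{8\Gamma}.
$$
This proves the bound. The number of queries is $mN=\mathcal O(\Delta\Gamma^3\epsilon^{-5}\log d)$. $\square$

### Proof of Theorem 2

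Set
$$
B=\lceil\lambda\rceil,\qquad A=C_0B^2,\qquad\Lambda=\frac{\Gamma}{280A^3\epsilon},\qquad s^2=\frac{84^2A^3\epsilon^2}{\Lambda}.
$$
Let $\ell$ be the largest integer with $R=3(9B)^\ell\le\Delta/(4s^2)$.

Since $\lambda\ge e$, the numbers $A$ and $B$ are bounded by absolute powers of $\lambda$. If the constant in the hypothesis is large enough, then $\Lambda\ge1$, $\ell\ge1$ and $84^2A^4\epsilon^2\le\Delta/2$. Also $B^\ell\le\Delta/(4s^2)\le M$, so $\ell\le\ln\lambda\le B$. We may therefore apply Lemma 4 with $\theta=\Lambda^{-2}$.

For $b>0$, rescale each instance by
$$
f(x)\mapsto s^2f(x/b),\qquad g\mapsto s^2g/b,\qquad H\mapsto s^2H/b^2 .
$$
This multiplies the initial gap by $s^2$, and it multiplies $G_H$ and $\mathcal S_H$ by $s$. We choose $b$ so that the $\ell_\infty$ bound equals the prescribed $G$. The rescaled instances satisfy
$$
f(0)-\inf f\le s^2(2R+A\Lambda)\le\Delta,\qquad G_H\le84\sqrt{11}\,A^3\Lambda\epsilon\le\Gamma .
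$$
By Lemma 4(c), every algorithm with at most $K\Lambda^2/8$ queries has $\mathcal S_H(x_{\rm out})\ge2\epsilon$ with probability at least $3/4$ on some instance. On that instance, $\mathbb E\,\mathcal S_H(x_{\rm out})>\epsilon$.

It remains to estimate the number of queries. By maximality of $\ell$, we have $R\ge\Delta/(36Bs^2)$. Also $K=R/(3\cdot9^\ell)$ and $9^\ell\le\lambda^3$. Hence
$$
\frac{K\Lambda^2}8\ge\frac{c\,\Delta\Lambda^3}{A^3B\lambda^3\epsilon^2}\ge\frac{c\,M}{A^{12}B\lambda^3}\ge\frac M{\lambda^C}.
$$
Finally, $K,\Lambda\le M$, so Lemma 4(a) bounds $d$ and the condition number by $M^C$. $\square$

### Proof of Theorem 3

Apply Lemma 4 with $\ell=B$, $\Lambda=R$ and $\theta=1$. The instances have the required properties with
$$
\Delta=3AR,\qquad\Gamma^2=11AR,\qquad\epsilon=\frac{\sqrt R}{84A^{3/2}} .
$$
By (5), $T_{\rm known}\le CA^8\le CB^{16}$. By Lemma 4(c), every algorithm with at most $K/8=B^B/8$ queries has $\mathbb E\,\mathcal S_H(x_{\rm out})>\epsilon$ on some instance. Taking $B=\lfloor cT_0^{1/16}\rfloor$ proves the claim. $\square$

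## B The Moreau envelope inequality in one and two metrics

Consider $x_{t+1}=P^H_{\mathcal X}(x_t-\eta H^{-1}g_t)$ with $x_1=y_1$. Use $\hat x_t^H$ as a candidate in the definition of $\varphi^H(x_{t+1})$. Nonexpansiveness of the projection gives, as in [9],
$$
\varphi^H(x_{t+1})\le\varphi^H(x_t)-2\eta\langle g_t,x_t-\hat x_t^H\rangle+\eta^2\|g_t\|^2_{H^{-1}} .
$$
Hence, for an arbitrary sequence $g_t$,
$$
\sum_{t=1}^T\langle g_t,x_t-\hat x_t^H\rangle\le\frac\Delta{2\eta}+\frac\eta2\sum_{t=1}^T\|g_t\|_{H^{-1}}^2 .\tag{13}
$$
By (2) and (3), $\langle q,x-\hat x^H\rangle\ge\mathcal S_H(x)^2/4$ for $x\in\mathcal X$ and $q\in\partial f(x)$. With unbiased subgradients and $\eta=\sqrt{\Delta/T}/\Gamma$, a uniformly chosen iterate thus satisfies $\mathbb E\,\mathcal S_H^2\le4\Gamma\sqrt{\Delta/T}$. This proves (5).

The left side of (13) is the proximal regret of [5] for linear losses. A time-dependent version of it drives the analysis in [1]. One might hope to adapt to the metric by making this quantity small for all $H$ at once. This is impossible.

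**Proposition 1.** *On $\mathcal X=\mathbb R^2$, let $\mathbb 1=(1,1)$ and*
$$
f_1(x)=\tfrac14\sin\langle\mathbb 1,x\rangle,\quad H_1=\operatorname{diag}(1,1),\qquad f_2(x)=\tfrac14\cos\langle\mathbb 1,x\rangle,\quad H_2=\operatorname{diag}(1,2).
$$
*Let $\hat x^{(j)}$ be the proximal point of $f_j$ in the metric $H_j$. There is a map $g$ with $\|g(x)\|_\infty\le1$ such that every sequence $x_1,\dots,x_T$ satisfies*
$$
\max_{j\in\{1,2\}}\ \sum_{t=1}^T\langle g(x_t),x_t-\hat x_t^{(j)}\rangle\ge\frac T{128}.
$$

*Proof.* Both Hessians have norm at most $1/2$, so the metrics are admissible. Put $\tau=\langle\mathbb 1,x\rangle$ and $\tau_j=\langle\mathbb 1,\hat x^{(j)}\rangle$. The optimality conditions read
$$
x-\hat x^{(1)}=\tfrac18\cos\tau_1\cdot(1,1),\qquad x-\hat x^{(2)}=-\tfrac18\sin\tau_2\cdot(1,\tfrac12).
$$
They imply $|\tau-\tau_1|\le\frac14$ and $|\tau-\tau_2|\le\frac3{16}$. Therefore
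$$
|\cos\tau_1|+|\sin\tau_2|\ge|\cos\tau|+|\sin\tau|-\tfrac7{16}\ge\tfrac12 .
$$
Let $b_1,b_2\in\{\pm1\}$ be the signs of $\cos\tau_1$ and $-\sin\tau_2$, and set $g(x)=\frac14(2b_2-b_1,\ 2b_1-2b_2)$. Then $\langle g,(1,1)\rangle=b_1/4$ and $\langle g,(1,\frac12)\rangle=b_2/4$. At every $x$, the two inner products $\langle g(x),x-\hat x^{(j)}\rangle$ thus add up to at least $1/64$. Summing over $t$ proves the claim. $\square$
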